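# Exact Minimization of Submodular Histogram Energies of Fixed Order in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary energies that are sums of submodular terms, where each term depends only on the numbers of foreground pixels in at most $k$ disjoint sets. In cosegmentation, these sets are the corresponding histogram bins of $k$ images. We show that for fixed $k$ and polynomially bounded integer values, every such energy can be minimized exactly and deterministically with $N^{1+o(1)}$ arithmetic operations and term evaluations, where $N$ is the total size of the sets over all terms. The terms are accessed only through their values. They need not be quadratic, have low rank, or be representable by a graph cut of any size. The main step is a structure theorem: every residual of such a term is approximated, within a polylogarithmic factor and a small additive error, by a near-linear-size sum of products of two truncated counts. We derive almost-linear bounds for submodular cosegmentation of a fixed number of images, for the half-integral relaxation of the squared $L_2$ model, and for submodular multi-label energies of fixed order.

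## 1. Introduction

Cosegmentation [1] couples the segmentations of several images through their foreground histograms. Each image has a sparse Markov Random Field (MRF), and each histogram bin contributes a term involving all of its pixels. Mukherjee, Singh and Dyer [2] observed that the form of this term largely decides how the problem can be solved. They chose the squared difference of the bin counts, expanded it over pairs of pixels, and obtained a linear program with half-integral optima. Hochbaum and Singh [3] instead rewarded the product of the counts, which gives a submodular energy and a single minimum cut.

Both methods need a quadratic histogram term, and both turn a bin of $n$ pixels into about $n^2$ arcs. Fast flow algorithms [4; 5] remove neither restriction. A product of two counts has no sparse graph, even approximately (§2). Some submodular functions of two counts have no graph at all, by a result of Živný, Cohen and Jeavons [6].

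The published exact methods we know of for general submodular terms are also at least quadratic. This holds for general submodular minimization [7] and for Kolmogorov's algorithm for sums [8]. Axiotis et al. [9] reduce a sum of submodular terms to a few maximum flows. Their method is almost linear when every term has bounded size, but it places a complete graph on each term. Veldt, Benson and Kleinberg [10] obtain sparse graphs for functions of one count at the price of approximation. For multi-label energies, Ishikawa's graph [11] is quadratic in the number of labels, and Ajanthan et al. [12] reduce its memory use. Compression of complete bipartite subgraphs into stars [13; 14] does not preserve capacities on individual pairs.

In this paper we show that, among submodular terms in a fixed number of counts, the choice of term has no effect on the exponent of the running time. With polynomially bounded integer values, all such energies can be minimized exactly in almost-linear time (Theorem 1). A term on $n$ pixels is a table with about $n^k$ entries, and the algorithm reads only a near-linear number of them.

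We follow the outer scheme of [9]: approximate the residual of each term by a network, push flow, and repeat. The main new ingredient is a residual network of near-linear size (Theorem 2). Its components are not ordinary arcs, and they lead to a flow problem in which the capacity of one arc grows with the flow on another. We solve that problem approximately by adapting the potential reduction method of [4], using the data structure of Chen et al. [15].

We state the model in §2, build the residual network in §3, and give the algorithm in §4. Consequences follow in §5 and concluding remarks in §6.

## 2. Histogram energies

We identify a binary labeling of a set $V$ with its foreground $S\subseteq V$. We write $[a]=\{1,\dots,a\}$, $t^+=\max(t,0)$ and $y(S)=\sum_{v\in S}y_v$.

**Definition 1 (Histogram term).** Let $A_1,\dots,A_k$ be disjoint subsets of $V$, called *classes*, and let $h(S)=(|S\cap A_1|,\dots,|S\cap A_k|)$. A *histogram term of order $k$* is a submodular set function that depends only on $h(S)$. Its *size* is $\sum_r|A_r|$.

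A function of $h(S)$ is submodular exactly when all its second differences in $h$, pure and mixed, are nonpositive. Examples are unary terms, nonnegative smoothness terms, concave functions of a count, and $-h_1h_2\cdots h_k$. Another is the function on $\{0,1,2\}^2$ with value $-1$ at $(0,0)$ and $(2,2)$, value $1$ at $(2,0)$, and value $0$ elsewhere. No graph cut represents this function [6]. An *evaluation* returns the value of a term at a given count vector.

**Theorem 1.** *Fix $k$. Let $E=\sum_j\varphi_j$ be a sum of histogram terms of order at most $k$ and total size $N\ge|V|$, with integer values of magnitude $N^{O(1)}$. A minimizer of $E$ can be found deterministically with $N(\log N)^{O(k)}$ evaluations and $N^{1+o(1)}$ arithmetic operations.*

Hidden constants may depend on $k$. We assume $\varphi_j(\emptyset)=0$.

For a submodular function $\Phi$ on $W$ with $\Phi(\emptyset)=0$, the base polytope is
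$$\mathcal B(\Phi)=\{d:\ d(S)\le\Phi(S)\text{ for all }S,\ d(W)=\Phi(W)\}.$$
We use three standard facts [18].

- **(B1)** $\mathcal B(\Phi)$ is the convex hull of the greedy vectors. The greedy vector of an ordering of $W$ satisfies $d(S)=\Phi(S)$ on every prefix $S$.
- **(B2)** $\mathcal B(\Phi+\Phi')=\mathcal B(\Phi)+\mathcal B(\Phi')$.
- **(B3)** If $\mathcal B(\Phi)$ meets a box $[l,u]$, then for $T\subseteq W$ the maximum of $d(T)$ over the intersection is $\min_Z\,[\Phi(Z)+u(T\setminus Z)-l(Z\setminus T)]$.

Our networks have one kind of component.

**Definition 2 (Capped product).** For sets $P,Q$, positive integer caps $\alpha,\beta$ and a weight $c>0$, the *capped product* is
$$\Pi(Z)=c\cdot\min\Big(1,\frac{|Z\cap P|}{\alpha}\Big)\cdot\min\Big(1,\frac{|Q\setminus Z|}{\beta}\Big).\tag{1}$$
Its size is $|P|+|Q|$. An *arc* $u\to v$ is the case $P=\{u\}$, $Q=\{v\}$, $\alpha=\beta=1$. A *gadget* on $W$ is a sum of capped products on $W$ and some auxiliary nodes. Its value $G(S)$ is the minimum of this sum over all $Z$ with $Z\cap W=S$.

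If $P$ and $Q$ are disjoint, the second differences of (1) show that it is submodular. Identifying variables preserves submodularity, so $P$ and $Q$ may also overlap.

Arcs alone would not suffice. Let $F(S)=|S\cap A|\,|B\setminus S|$ for disjoint $A,B$, and suppose a gadget of arcs satisfies $F\le G\le KF$. For $u\in A$ and $v\in B$, the set $\{u\}\cup(B\setminus\{v\})$ has $F=1$. So no path of arcs heavier than $K$ leads from $A$ to $B$. The nodes reachable from $A$ by such arcs form a cut of value at least $|A||B|$, which must contain at least $|A||B|/K$ arcs.

## 3. Residual model

Let $\varphi$ be a histogram term of order $k$ on $W=A_1\cup\dots\cup A_k$, with $n=|W|$. For $y\in\mathcal B(\varphi)$, the *residual* $F=\varphi-y$ is submodular and nonnegative, and $F(\emptyset)=F(W)=0$. It is no longer a function of the counts, since $y$ can distinguish all pixels of a class.

**Theorem 2.** *Fix $k$. Let $M\ge1$ bound $F$ and all $|y_v|$, let $\zeta\le1$ be a power of two, and put $L=1+\lceil\log_2(nM/\zeta)\rceil$. With $nL^{O(k)}$ evaluations and operations, one can construct a gadget of size $O(nL^3)$ such that*
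$$F(S)-Kn\zeta\le G(S)\le K F(S)\quad\text{for all }S\subseteq W,\tag{2}$$
*where $K=O(L^5)$. Its caps are at most $n$, and its weights lie between $\zeta/n$ and $O(nML^2)$.*

We call the powers of two in $[\zeta,M]$ *levels*. There are at most $L$ of them.

### 3.1. Properties of the residual

Sort each class by decreasing $y$. Let $T(h)$ consist of the first $h_r$ elements of each class $A_r$, and put $\sigma(h)=F(T(h))$. Then $\sigma\ge0$ and $\sigma(h\vee h')+\sigma(h\wedge h')\le\sigma(h)+\sigma(h')$. Moreover,
$$F(S)=\sigma(h(S))+\sum_r D_r(S),\qquad D_r(S)=y(T(h(S))\cap A_r)-y(S\cap A_r)\ge0.\tag{3}$$
We call $D_r$ the *disorder* of class $r$.

Fix an ordered pair of classes $A=A_r$, $B=A_{r'}$, allowing $r=r'$. Number $A$ from $1$ in the sorted order and give its elements the costs $p=-y$. Number $B$ from $1$ in the reverse order and give its elements the costs $p'=y$. Both cost sequences are nondecreasing. We identify subsets of $A$ and $B$ with their sets of positions.

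For a set $S$, we always write
$$X=S\cap A,\quad Y=B\setminus S,\quad a=|X|,\quad b=|Y|.$$
Thus $D_r(S)=p(X)-p([a])$ and $D_{r'}(S)=p'(Y)-p'([b])$. For $I\subseteq A$ and $J\subseteq B$, define
$$\kappa(I,J)=\min\{F(S): I\subseteq S,\ J\cap S=\emptyset\},$$
where an empty minimum is $\infty$. By (3),
$$\theta(a,b):=\kappa([a],[b])=\min\{\sigma(h): h_r\ge a,\ h_{r'}\le|B|-b\}.\tag{4}$$

**Lemma 1.**

1. *$\kappa$ is subadditive under unions in each argument.*
2. *$\theta$ is nondecreasing and vanishes when $a=0$ or $b=0$. For $a\le a'$ and $b\le b'$, we have $\theta(a',b')+\theta(a,b)\ge\theta(a',b)+\theta(a,b')$.*
3. *For every $S$, $\sigma(h(S))$ is at most the sum of $\theta(a,b)$ over the $k^2$ ordered pairs of classes.*

**Proof:** Since $F$ is nonnegative and submodular, both $F(S\cup S')$ and $F(S\cap S')$ are at most $F(S)+F(S')$. This gives 1.

In 2, monotonicity is clear, and the zero values come from $\emptyset$ and $W$. Suppose the left side of the inequality is finite, and take minimizers in (4) for $(a',b')$ and $(a,b)$. Their join is feasible for $(a',b)$ and their meet for $(a,b')$.

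For 3, let $h^{rr'}$ be a minimizer for the pair $(r,r')$. The vector $\bigwedge_{r'}h^{rr'}$ is at most $h(S)$ and agrees with it in coordinate $r$. Hence $h(S)=\bigvee_r\bigwedge_{r'}h^{rr'}$, and the bound on unions and intersections applies. □

Call nonempty sets $I\subseteq A$, $J\subseteq B$ *separated* if $r\ne r'$, or if $r=r'$ and $\max I+\max J\le|A|$. In the second case $I$ lies entirely before $J$ in the sorted order.

Let $\delta(I,a)$ be the least value of $p(X)-p([a])$ over the sets $X\supseteq I$ of size $a$. Define $\delta'(J,b)$ in the same way on $B$.

**Lemma 2.** *Let $I,J$ be separated, and let $h$ satisfy $a=h_r\ge|I|$ and $b=|B|-h_{r'}\ge|J|$. Then $\kappa(I,J)\le\sigma(h)+\delta(I,a)+\delta'(J,b)$.*

**Proof:** If $r\ne r'$, choose the cheapest $X\supseteq I$ and $Y\supseteq J$ of sizes $a$ and $b$. Follow $T(h)$ in the other classes and apply (3).

Let $r=r'$. If $a\le\max I$, a cheapest $X$ lies in $[\max I]$, so it avoids $J$ and has disorder $\delta(I,a)$. The case $b\le\max J$ is symmetric. Otherwise $T(h)$ itself contains $I$ and avoids $J$. □

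For a block length $\alpha$, put $\pi(i)=p_{i-\alpha+1}+\dots+p_i$ when $i\ge\alpha$, and $\pi(i)=-\infty$ when $i<\alpha$. This function is nondecreasing. For the block $I=(i-\alpha,i]$ and $\alpha\le a\le i$, a cheapest superset of size $a$ is $I\cup[a-\alpha]$. Therefore
$$\delta\big((i-\alpha,i],a\big)=(\pi(i)-\pi(a))^+\qquad(a\ge\alpha).\tag{5}$$
We define $\pi'$ on $B$ in the same way, with block length $\beta$.

Next we select a few points near each level curve of $\theta$. Points are compared coordinatewise.

**Lemma 3.** *For each level $c$, one can compute with $nL^{O(k)}$ evaluations and operations a set of at most $n$ points, called corners, such that:*

1. *$\theta\ge c$ at every corner.*
2. *If $\theta(a,b)\ge2c$, then some corner is at most $(a,b)$.*
3. *The number of corners that are at most $(a,b)$ is at most $\theta(a,b)/c$.*

**Proof:** Put $b_0=|B|+1$. Given $b_t$, let $a_{t+1}$ be the least $a$ with $\theta(a,b_t-1)\ge2c$, and stop if there is none. Let $b_{t+1}$ be the least $b$ with $\theta(a_{t+1},b)\ge c$. The corners are the points $(a_t,b_t)$ with $t\ge1$, so 1 holds. We have $b_{t+1}<b_t$. We also have $a_{t+1}>a_t$, because $\theta(a_t,b_t-1)<c$.

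For 2, take the largest $t\ge0$ with $b<b_t$. Then $a_{t+1}$ exists and is at most $a$, and $b_{t+1}\le b$.

For 3, assume $\theta(a,b)<\infty$. The corners in question have consecutive indices, and the first satisfies $\theta(a_t,b)\ge c$. For two consecutive ones, Lemma 1 gives
$$\theta(a_{t+1},b)-\theta(a_t,b)\ge\theta(a_{t+1},b_t-1)-\theta(a_t,b_t-1)>c.$$
Summing proves 3.

The computation uses divide and conquer for Monge arrays, as in [17]. Call a sequence of nonempty integer boxes *monotone* if their lower and upper endpoints are both nondecreasing. Consider $t$ such boxes, each with at most $d$ nondegenerate sides, inside a box whose side lengths sum to $s$. We claim that $\sigma$ can be minimized over all of them with $O((s+t)\log^d(s+t+1))$ evaluations and operations.

Find a minimizer $h$ in the middle box. If $h'$ is a minimizer in an earlier box, then $h\wedge h'$ lies in that box and $h\vee h'$ lies in the middle box. Submodularity shows that $h\wedge h'$ is also a minimizer. So we may restrict the earlier boxes to points at most $h$, and similarly the later boxes to points at least $h$. The two sequences remain monotone, and the side lengths of their two enclosing boxes sum to $s$. We recurse, to depth $O(\log(t+1))$.

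For $d=1$, a single box is handled by scanning. For $d>1$, its slices along one coordinate form a monotone sequence with $d-1$ nondegenerate sides. In either case, one depth of the recursion costs $O((s+t)\log^{d-1}(s+t+1))$. The claim follows by induction.

Finally, $\max\{b:\theta(a,b)<c\}$ is nonincreasing in $a$. We determine its binary digits from the top, for all $a$ at once. In each round the tested values of $b$ are nonincreasing in $a$, so the nonempty boxes in (4) form a monotone sequence. Doing this for $c$ and $2c$ determines the corners. □

### 3.2. Construction of the gadget

We treat the two parts of (3) separately. Disorder needs only arcs.

**Lemma 4.** *For each class $A=A_r$, there is a gadget $G_r$ with $O(|A|L)$ arcs such that $G_r\le2D_r$ and $D_r\le6G_r+3|A|\zeta$.*

**Proof:** For each level $c$, put $m_i=\lfloor p_i/c\rfloor$. Create one node for each integer of the form $m_i-1$ or $m_i+2$. Join each node to the next smaller one by a chain arc of weight $nc$. For each $i\in A$, add arcs of weight $c$ from $i$ to node $m_i-1$ and from node $m_i+2$ to $i$.

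If $a=0$, both $G_r$ and $D_r$ vanish. Otherwise,
$$D_r(S)=\sum_{i\in X}(p_i-p_a)^++\sum_{i\in A\setminus X}(p_a-p_i)^+.$$
Put node $m$ in $Z$ when $m\le\lfloor p_a/c\rfloor$. No chain arc is cut. An arc at $i$ is cut only if the contribution of $i$ to this formula exceeds $c$. Summing over the levels gives $G_r\le2D_r$.

For the other bound, match $X\setminus[a]$ with $[a]\setminus X$. The gaps $p_i-p_{i'}$ of the matched pairs are nonnegative and sum to $D_r(S)$. If a gap is at least $3c$, the level-$c$ chain connects $i$ to $i'$. So for every $Z$, level $c$ costs at least $c$ times the number of such pairs: either a chain arc is cut, or each pair has one of its own two arcs cut. Every gap $g\ge3\zeta$ has a level in $(g/6,g/3]$, and the bound follows. □

For each ordered pair $(A,B)$, each level $c$, and all powers of two $1\le\alpha\le|A|$ and $1\le\beta\le|B|$, we now build a *count gadget* with its own auxiliary nodes.

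**Marks.** Group the multiples of $\alpha$ in $[\alpha,|A|]$ by the value of $\lfloor\pi(i)/c\rfloor$. The smallest member of each group is a *mark*. List the marks as $i_1<i_2<\cdots$, and put $i_\ell=|A|+1$ beyond the last one.

If $i_{\ell+3}$ is a mark, then
$$\alpha p_{i_{\ell+3}}\ge\pi(i_{\ell+3})>\pi(i_{\ell+1})+c\ge\alpha p_{i_\ell}+c.\tag{6}$$
The *window* of the mark $i_\ell$ is $P_\ell=[i_\ell,i_{\ell+3})$. Each position lies in at most three windows.

**Chains.** Create a node $z_\ell$ for each mark, with arcs $z_{\ell+1}\to z_\ell$ of weight $c$. Add an arc of weight $c/\alpha$ from each position in $[i_{\ell+3},i_{\ell+4})$ to $z_\ell$. Put
$$\chi_\ell(Z)=\min(1,|Z\cap P_\ell|/\alpha)+\mathbf 1[z_\ell\in Z].$$
On $B$, use $\pi'$ and $\beta$ to define marks $j_\ell$, windows $Q_\ell$ and nodes $z'_\ell$, with all arcs reversed. Put
$$\chi'_\ell(Z)=\min(1,|Q_\ell\setminus Z|/\beta)+\mathbf 1[z'_\ell\notin Z].$$

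**Links.** Each corner $(a_t,b_t)$ of level $c$ proposes the pair of least marks $(i,j)$ satisfying
$$\pi(i)\ge\pi(a_t-1)+c,\qquad\pi'(j)\ge\pi'(b_t-1)+c,\tag{7}$$
provided both exist. Note that $(i,j)\ge(a_t,b_t)$. If $r=r'$, discard the proposals with $i+j>|A|$. The distinct coordinatewise minimal pairs that remain are the *links*.

For each link $(i_\ell,j_{\ell'})$, add the term $c\,\chi_\ell\chi'_{\ell'}$, which is a sum of four capped products. By minimality, a mark belongs to at most one link. So the count gadget has size $O(|A|+|B|)$.

### 3.3. Approximation

**Lemma 5.** *Every count gadget has value $O(F(S))$ at $S$.*

**Proof:** Choose $Z$ so that $z_\ell\in Z$ exactly when $i_\ell\le a$, and $z'_\ell\notin Z$ exactly when $j_\ell\le b$.

*One link.* Consider a link $(i,j)=(i_\ell,j_{\ell'})$ proposed by $(a_t,b_t)$. The blocks $I=(i-\alpha,i]$ and $J=(j-\beta,j]$ are separated. We first show that $\kappa(I,J)\ge c$.

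Take any set that contains $I$ and avoids $J$. If it has fewer than $a_t$ elements of $A$, its disorder in $A$ is at least $c$, by (5) and (7). The same holds in $B$ if it omits fewer than $b_t$ elements of $B$. In the remaining case, its $\sigma$-value is at least $\theta(a_t,b_t)\ge c$.

Now return to $S$. Put $\xi=\alpha$ if $i\le a$, and $\xi=\min(\alpha,|X\cap P_\ell|)$ otherwise. Define $\eta$ in the same way on $B$. The link costs at most $4c\xi\eta/(\alpha\beta)$, so we may assume $\xi,\eta\ge1$.

Every $I'\subseteq I$ with $|I'|\le\xi$ satisfies $|I'|\le a$ and $\delta(I',a)\le D_r(S)$. If $i\le a$, this holds because $I'\subseteq[a]$. Otherwise, exchange elements of $(X\cap P_\ell)\setminus I'$ for those of $I'\setminus X$. There are enough of them, and no exchange raises the cost. The same argument applies to $J'\subseteq J$ with $|J'|\le\eta$. For nonempty $I'$ and $J'$, Lemma 2 gives
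$$\kappa(I',J')\le\sigma(h(S))+D_r(S)+D_{r'}(S)\le2F(S).$$

Partition $I$ into at most $2\alpha/\xi$ such sets and $J$ into at most $2\beta/\eta$. By subadditivity,
$$c\le\kappa(I,J)\le\frac{8\alpha\beta}{\xi\eta}F(S).$$
Hence one link costs at most $32F(S)$.

*All links and arcs.* Let $\ell_0$ be the first index with $i_{\ell_0}>a$. If $a\ge1$, then $D_r(S)\ge\sum_{i\in X\setminus[a]}(p_i-p_a)$. By (6),
$$\frac c\alpha\,\big|\{i\in X:i\ge i_{\ell_0+3}\}\big|\le D_r(S),\tag{8}$$
and this is trivial for $a=0$. The left side of (8) is exactly the weight of the cut arcs on the $A$ side.

For a link with $\ell\ge\ell_0+3$, we have $\chi_\ell\le|X\cap P_\ell|/\alpha$ and $\chi'_{\ell'}\le2$. The windows overlap at most three times, so by (8) these links together cost at most $6D_r(S)$. At most three links have $\ell_0\le\ell<\ell_0+3$, and each costs at most $32F(S)$. Thus the links with $i>a$ cost $O(F(S))$ in total. The same argument bounds the arcs on the $B$ side and the links with $j>b$.

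The remaining links are at most $(a,b)$, so they come from distinct corners that are at most $(a,b)$. Each costs at most $4c$. By Lemma 3 they cost at most $4\theta(a,b)\le4F(S)$ in total. □

**Lemma 6.** *Let $G_{AB}$ be the sum of the count gadgets of the pair $(A,B)$. For every $S$,*
$$\theta(a,b)\le192L^2G_{AB}(S)+24L^2\zeta.$$

**Proof:** Assume $a,b\ge1$. A dyadic block is an interval $(i-\alpha,i]$ in which $\alpha$ is a power of two dividing $i$. Partition $[a]$ into the maximal dyadic blocks satisfying $i+\alpha-1\le a$. The parent of such a block violates this condition, so $a-3\alpha+1<i\le a-\alpha+1$. There are therefore at most two blocks of each length, and at most $2L$ in all. Partition $[b]$ in the same way.

By subadditivity, some pair $I=(i-\alpha,i]$, $J=(j-\beta,j]$ of these blocks satisfies
$$\theta(a,b)\le4L^2\kappa(I,J).$$
The two blocks are separated, because $a+b=|A|$ when $r=r'$. If $\kappa(I,J)<6\zeta$, we are done. Otherwise, since $\kappa(I,J)\le M$, there is a level $c$ with $6c\le\kappa(I,J)<12c$. It suffices to show that the count gadget for $(c,\alpha,\beta)$ costs at least $c/4$.

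*Some link is at most $(i,j)$.* Let $a^\circ$ be the least position with $\pi(a^\circ)>\pi(i)-2c$, and define $b^\circ$ in the same way. Then $\alpha\le a^\circ\le i$ and $\beta\le b^\circ\le j$. Apply Lemma 2 and (5) to a minimizer in (4) for $(a^\circ,b^\circ)$. This gives
$$6c\le\kappa(I,J)\le\theta(a^\circ,b^\circ)+4c.$$
By Lemma 3, some corner $(a_t,b_t)$ is at most $(a^\circ,b^\circ)$. Hence $\pi(a_t-1)\le\pi(i)-2c$.

The mark in the group of $i$ is at most $i$ and has $\pi$-value greater than $\pi(i)-c$. It therefore satisfies (7), and the same is true on $B$. So this corner proposes a pair that is at most $(i,j)$ and is not discarded. Some link $(i_\ell,j_{\ell'})$ is at most that pair.

*This link forces a cost.* The set $X$ has at least $a-i+1\ge\alpha$ elements at positions $i_\ell$ or later. Take any $Z$ with $Z\cap W=S$, and suppose that the cut arcs of this gadget weigh less than $c/2$.

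If at least $\alpha/2$ of these elements lie in $P_\ell$, then $\chi_\ell\ge\frac12$. Otherwise more than $\alpha/2$ of them lie beyond the window, and not all of their arcs are cut. Then some $z_m$ with $m\ge\ell$ belongs to $Z$. No chain arc is cut, so $z_\ell\in Z$ and again $\chi_\ell\ge\frac12$. Similarly $\chi'_{\ell'}\ge\frac12$, so the link costs at least $c/4$. □

**Proof of Theorem 2:** Let $G_0$ be the sum of the $k$ disorder gadgets and the at most $k^2L^3$ count gadgets. Their auxiliary nodes are disjoint, so their values add. Lemmas 4 and 5 give $G_0=O(L^3)F$. Equation (3) and Lemmas 1, 4 and 6 give
$$F\le192L^2G_0+(24k^2L^2+3n)\zeta.$$
Take $G=192L^2G_0$. Apart from Lemma 3, the construction uses only sorting, prefix sums and binary search. □

## 4. Flow model

Consider a directed graph in which each arc $e$ has a parameter $b_e>0$ and a *controlling arc* $\hat e$. Every controlling arc controls itself. A flow $f\ge0$ is *admissible* if
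$$f_e^2\le b_e f_{\hat e}\quad\text{for all }e.\tag{9}$$
These constraints are convex. When $\hat e=e$, (9) is an ordinary capacity constraint.

### 4.1. From capped products to stars

Given a capped product (1), let $R$ be the least power of two with $R\ge2\max(\alpha,\beta)$. For each power of two $\rho\in[1/R,R]$, create a *star*. It has a central arc between two new nodes, an input arc from each element of $P$ to the tail of that arc, and an output arc from its head to each element of $Q$. The central arc controls all arcs of the star. The parameters are
$$b_{\rm in}=\frac{3c\rho}{\alpha^2},\qquad b_{\rm out}=\frac{3c}{\rho\beta^2},\qquad b_{\rm central}=c\min(\rho,1/\rho).$$
Flow is conserved at the new nodes. The *boundary* of a flow through these stars is its vector of net outflows at $P\cup Q$.

**Lemma 7.** *Every $d\in\mathcal B(\Pi)$ is the boundary of an admissible flow. Conversely, the boundary $d$ of any admissible flow satisfies $d(Z)\le3(2\log_2R+1)\,\Pi(Z)$ for all $Z$.*

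**Proof:** By (B1) and convexity, it suffices to realize the greedy vector of an ordering. Let $P'$ be the first $\alpha$ elements of $P$ and $Q'$ the last $\beta$ elements of $Q$, taking all elements if there are fewer. On prefixes, $\Pi(Z)=\frac c{\alpha\beta}|Z\cap P'|\,|Q'\setminus Z|$. So the greedy vector is obtained by sending $c/(\alpha\beta)$ from $u\in P'$ to $v\in Q'$ whenever $u$ precedes $v$.

In the unit square, assign vertical strips of width $1/\alpha$ to $P'$ in order, and horizontal strips of height $1/\beta$ to $Q'$ in reverse order. The pairs carrying flow form a region $\Omega$ that is closed under moving down or left.

Split the quadrant into sectors. Sector $\rho$ contains the slopes from $s=\rho/\sqrt2$ to $2s$, and the two extreme sectors are extended to the axes. Route the part $\Omega_\rho$ of $\Omega$ in sector $\rho$ through star $\rho$, with $c$ units of flow per unit area. Let $t$ be the area of $\Omega_\rho$. For $\rho\ge1$ we have $t\le1/(2s)\le1/\rho$, and symmetrically $t\le\rho$ for $\rho\le1$. So the central arc satisfies (9).

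For the other arcs it suffices to show that vertical chords of $\Omega_\rho$ have squared length at most $3\rho t$, and horizontal chords at most $3t/\rho$.

In an inner sector, let $x_0=\sup\{x:(x,sx)\in\Omega\}$. Then $\Omega_\rho$ lies in $x\le x_0$, so its vertical chords have length at most $sx_0$. It contains the triangle with vertices $(0,0)$, $(x_0,sx_0)$ and $(x_0/2,sx_0)$, of area $sx_0^2/4$. Thus $(sx_0)^2\le4st\le3\rho t$. Reflection gives the horizontal bound.

The sector $\rho=R$ meets the square inside the first vertical strip. There $\Omega_\rho$ is a right triangle whose squared legs are $2st\le3\rho t$ and $2t/s\le3t/\rho$. The sector $\rho=1/R$ is symmetric.

For the converse, take one star with central flow $T>0$. Let $f_{\rm in}$ and $f_{\rm out}$ be its largest input and output flows. By (9),
$$T\le c,\qquad f_{\rm in}\le\frac{3c}\alpha,\qquad f_{\rm out}\le\frac{3c}\beta,\qquad f_{\rm in}f_{\rm out}\le\frac{3cT}{\alpha\beta}.$$
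Let $T_1$ be the flow entering from $Z\cap P$, and $T_2$ the flow leaving to $Q\setminus Z$. Both are at most $T$. Put $\xi=|Z\cap P|/\alpha$ and $\eta=|Q\setminus Z|/\beta$. The star contributes
$$T_1+T_2-T\le T_1T_2/T\le3c\min(1,\xi,\eta,\xi\eta)=3\Pi(Z)$$
to $d(Z)$. Summing over the stars completes the proof. □

### 4.2. Finding an admissible flow

We use the dynamic minimum-ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg. Write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$. Circulations $\Delta$ may have entries of either sign.

**Theorem 3 ([15, §3]).** *There are $q=m^{-o(1)}$, with $q\le1/8$, and a deterministic data structure as follows. It stores a graph with at most $m$ arcs, a circulation $f$, gradients $g$ and positive lengths $\ell$. The numbers $|g_e|$, $\ell_e$ and $1/\ell_e$ are at most $\exp(\log^{O(1)}m)$. For a given $\varepsilon=m^{-o(1)}$, it supports two operations.*

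- *Step either adds to $f$ a circulation $\Delta$ with $\|\Delta\|_\ell\le\varepsilon$ and $g\cdot\Delta\le-q\varepsilon$, or certifies that no nonzero circulation satisfies $g\cdot\Delta\le-\|\Delta\|_\ell/8$. It then reports the flows on some arcs, so that every $f_e$ is within $\varepsilon/\ell_e$ of its last reported (or initial) value.*
- *Update reports the flow on a chosen arc and changes its gradient and length.*

*Initialization, $t$ operations and the output of $f$ take total time $(m+t)m^{o(1)}$.*

This is the solver of Definition 3.7 and Theorem 3.8 in [15], also restated in [16], with one difference in wording. There, Update is described for arcs that have just been reported, which is all their application needs. Their underlying cycle structure is fully dynamic. The flow is held in dynamic trees, from which any arc can be reported on request in amortized time $m^{o(1)}$. We use Update in this form.

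**Lemma 8.** *Suppose the graph has at most $m$ arcs, all $b_e$ and $1/b_e$ are at most $m^{O(1)}$, and every directed cycle through $e$ contains $\hat e$. Let OPT be the largest flow on a given arc $e_0$ in an admissible circulation. An admissible circulation with $f_{e_0}\ge\mathrm{OPT}/72$ can be found deterministically with $m^{1+o(1)}$ operations.*

The small-power barrier and the delayed updates below come from [4]. A large power also appears in the potential of [16].

**Proof:** Delete the arcs that lie on no directed cycle. The controlling arc of every surviving arc survives. If $e_0$ is deleted, return zero. Define the *load* $r_e=f_e^2/(b_ef_{\hat e})$, which is homogeneous of degree one in $f$.

In each strong component, choose an in-tree and an out-tree with a common root, and use them to close every arc into a walk. The sum of these walks is a circulation with entries in $[1,2m+1]$, computable in linear time. Scale it by an inverse polynomial so that all loads are at most $1$. This is the starting point.

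*The potential.* Choose $\Lambda=m^{O(1)}$, with $\Lambda\ge3$, that bounds $2\max_eb_e$ and the inverses of the starting flows. Put $\omega=1/(200\ln\Lambda)$. Choose an integer $\gamma\ge2$ with $\gamma=O(\log m)$ and $2^\gamma\ge104\gamma m/\omega$. Let $\nu_e$ be one plus the number of arcs controlled by $e$, so that $\sum_e\nu_e\le2m$. Define
$$w_e=r_e^\gamma,\qquad v_e=\nu_ef_e^{-\omega},\qquad v_*=100m\,f_{e_0}^{-\omega},$$
$$\Psi(f)=\frac1\gamma\sum_ew_e+\frac1\omega\Big(v_*+\sum_ev_e\Big).$$

Initially $\Psi\le104m/\omega$, and $\Psi$ will only decrease. This bound gives $r_e\le2$. It follows that $f_e\le\Lambda$, first for the controlling arcs and then for all arcs. Hence
$$v_e\ge0.99\,\nu_e,\qquad v_*\ge99m,\qquad\sum_ev_e\le5m.\tag{10}$$
In particular, $f_e\ge\exp(-O(\log^2m))$.

The gradient $g=\nabla\Psi$ satisfies
$$f_eg_e=2w_e-\sum_{e'\text{ controlled by }e}w_{e'}-v_e-\mathbf 1[e=e_0]\,v_*.$$
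Define $\ell_e$ by the same formula with all signs positive. These values lie in the range required by Theorem 3.

*A descent direction.* Suppose $f_{e_0}\le\mathrm{OPT}/36$, and let $f^*$ be optimal. Put $\Delta=f^*/18-f$ and $s_e=f^*_e/(18f_e)$. Then $s_{e_0}\ge2$, and (9) gives $s_e^2\le s_{\hat e}/(18r_e)$. Using $|s_e-1|\le s_e+1$ in all terms except that of $v_*$, we get
$$g\cdot\Delta+\tfrac14\|\Delta\|_\ell\le\sum_ew_e\big(\tfrac52s_e-\tfrac34s_{\hat e}-\tfrac14\big)+\sum_ev_e\big(\tfrac54-\tfrac34s_e\big)-\tfrac34v_*(s_{e_0}-1).$$

If $r_e\ge\frac12$, then $\frac52s_e\le\frac56\sqrt{s_{\hat e}}\le\frac34s_{\hat e}+\frac14$. If $r_e<\frac12$, then $w_e\le\frac14$, so $\frac52w_es_e\le\frac34v_es_e$. By (10), the right side is therefore at most $\frac54\cdot5m-\frac34\cdot99m<0$. Thus
$$g\cdot\Delta<-\tfrac14\|\Delta\|_\ell.\tag{11}$$

*The algorithm.* Put $\varepsilon=q/(200\gamma)$. Keep a vector $\bar f$, initially equal to $f$, and give the data structure $\bar g=g(\bar f)$ and $\bar\ell=\ell(\bar f)$. Repeat Step until it returns a certificate.

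Whenever a reported arc has $|f_e-\bar f_e|>\varepsilon\bar f_e$, *refresh* it. This means setting $\bar f_e=f_e$ and calling Update on $e$, on $\hat e$, and on the arcs controlled by $e$. These are the only arcs whose data change, and there are at most $\nu_e+1$ of them. Their reports are treated by the same rule. Between two steps, an arc is refreshed at most once.

Each $\bar f_e$ is an earlier value of $f_e$, so $\bar\ell_e\ge0.99\,\nu_e/\bar f_e$. At every point of a step,
$$|f_e-\bar f_e|\le\varepsilon\bar f_e+2\varepsilon/\bar\ell_e\le3.03\,\varepsilon\bar f_e.$$
So $f$ stays positive and $|\ln(f_e/\bar f_e)|\le4\varepsilon$. Both $g_e$ and $\ell_e$ are sums of monomials whose exponents have absolute sum at most $4\gamma$. Each monomial is therefore within a factor $\exp(0.08q)$ of its value at $\bar f$. Consequently,
$$|g_e(f)-\bar g_e|\le\tfrac q{10}\bar\ell_e,\qquad|\ell_e(f)-\bar\ell_e|\le\tfrac q{10}\bar\ell_e.\tag{12}$$
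These bounds leave room to compute the powers $\bar f_e^{-\omega}$ only to relative accuracy $q/100$.

By (12), every step lowers $\Psi$ by at least $0.9q\varepsilon$. Since $\Psi>0$, there are $t=m^{1+o(1)}$ steps. Between consecutive settings of $\bar f_e$, arc $e$ contributes at least $0.99\,\varepsilon\nu_e$ to the sum of the step lengths. That sum is at most $t\varepsilon$, so there are $O(t)$ updates. The total time is $m^{1+o(1)}$.

While $f_{e_0}\le\mathrm{OPT}/36$, (11) and (12) give $\bar g\cdot\Delta\le-\|\Delta\|_{\bar\ell}/8$, so no certificate is possible. At termination, $f_{e_0}>\mathrm{OPT}/36$. All loads are at most $2$, and we return $f/2$. □

### 4.3. Iteration and rounding

**Proof of Theorem 1:** We maintain bases $y_j\in\mathcal B(\varphi_j)$, starting with greedy vectors. Put
$$x=\sum_jy_j,\qquad F_j=\varphi_j-y_j,\qquad\mu=\sum_v\min(x_v,0).$$
For every $S$,
$$E(S)-\mu=\sum_jF_j(S)+\sum_{v\in S}x_v^++\sum_{v\notin S}(-x_v)^+\ge0.\tag{13}$$
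Let $\Gamma=\min E-\mu$ be the gap. All bases, residuals and gaps have magnitude $N^{O(1)}$.

Let $\zeta$ be the largest power of two not exceeding $N^{-5}$. Apply Theorem 2 to every term, with a common $K=O(\log^5N)$, to get gadgets $G_j$. Add a source $s$ with arcs $s\to v$ of weight $(-x_v)^+$, and a sink $t$ with arcs $v\to t$ of weight $x_v^+$. Omit the terminal arcs of weight less than $\zeta$.

Let $C(S)$ be the least value of a cut of this network that meets $V$ in $S$. By (2) and (13),
$$E(S)-\mu-2KN\zeta\le C(S)\le K(E(S)-\mu).\tag{14}$$

*One round.* Replace each capped product of the gadgets by its stars. Treat the terminal arcs as ordinary capacitated arcs. Add a return arc $e_0=(t,s)$ whose capacity is one plus the sum of the terminal capacities. The resulting graph has $N\log^{O(1)}N$ arcs and satisfies the hypotheses of Lemma 8.

We claim that $\mathrm{OPT}\ge\min C$. Apply (B3) to the sum $\Phi$ of all capped products in the gadgets, with $T$ the set of nodes joined to the source. Use the interval $[0,-x_v]$ at these nodes, $[-x_v,0]$ at the nodes joined to the sink, and $\{0\}$ elsewhere. This box contains the base $0$. We obtain $d\in\mathcal B(\Phi)$ in the box with $d(T)=\min C$. By (B2) and Lemma 7, $d$ is the boundary of an admissible flow through the stars. The terminal arcs and $e_0$ complete it to a circulation, which proves the claim.

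By Lemma 8 and (14), we find an admissible circulation with $f_{e_0}\ge(\Gamma-2KN\zeta)/72$. Let $d_j$ be the sum of the boundaries over the products of gadget $j$. Its entries sum to zero, and by conservation it vanishes on the auxiliary nodes. Applying Lemma 7 to a minimizing set $Z$ gives
$$d_j(S)\le O(\log N)\,G_j(S)\le K'F_j(S),$$
where $K'=O(\log^6N)$ and $K'\ge1$. Hence $y_j+d_j/K'\in\mathcal B(\varphi_j)$, and we make this replacement for every $j$.

The terminal capacities ensure that each $x_v$ moves toward zero without passing it. So $\mu$ increases by $f_{e_0}/K'$. While $\Gamma-2KN\zeta$ is positive, each round multiplies it by at most $1-1/(72K')$. After $O(\log^7N)$ rounds, $\Gamma\le3KN\zeta$.

*Rounding.* Build the network once more. By (14), it has a cut of value at most $\tau=3K^2N\zeta$. Call a capped product, or a terminal arc, *heavy* if $c/(\alpha\beta)>\tau$. Start with $Z=\{s\}$. Whenever a heavy product has $P\cap Z\ne\emptyset$, add $Q$ to $Z$. This takes time linear in the size of the network.

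Every cut of value at most $\tau$ is closed under this rule, so $t\notin Z$. Heavy products vanish at $Z$, and each other product costs at most $\tau N^2$. For $S=Z\cap V$, (14) now gives
$$E(S)-\mu\le\zeta N^4\log^{O(1)}N<1$$
once $N$ exceeds a constant. Smaller instances are solved by enumeration. Since $\mu\le\min E$ and $E$ is integral, $S$ is a minimizer.

Each round uses $N(\log N)^{O(k)}$ evaluations and $N^{1+o(1)}$ operations, which gives the stated bounds. □

## 5. Consequences

Throughout this section, all data are polynomially bounded integers. Consider images with $n$ pixels in total, a neighborhood system with $O(n)$ pairs, unary costs $D_u$, and smoothness weights $W_{uv}\ge0$. Let $P_{ib}$ be the set of pixels of image $i$ in bin $b$, and let $h_{ib}$ be its foreground count.

**Corollary 1.** *For a fixed number $k$ of images, and any functions $\varphi_b$ with nonpositive pure and mixed second differences, the energy*
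$$\sum_uD_ux_u+\sum_{u\sim v}W_{uv}|x_u-x_v|+\sum_b\varphi_b(h_{1b},\dots,h_{kb})$$
*can be minimized over binary $x$ with $n^{1+o(1)}$ operations and evaluations.*

**Proof:** Each pixel lies in one bin, so the terms have total size $O(n)$. □

The bound does not depend on the number or the sizes of the bins. The choice $\varphi_b=-\lambda h_{1b}h_{2b}$ with $\lambda\ge0$ is the model of [3].

The squared difference used in [2] is not submodular. After the lifting variables are eliminated, its linear relaxation minimizes the following function over $X\in[0,1]^n$, where pairs within a bin are ordered:
$$H(X)=\sum_uD_uX_u+\sum_{u\sim v}W_{uv}|X_u-X_v|+\lambda\sum_b\Big[\sum_{i=1}^2\sum_{u,v\in P_{ib}}(X_u+X_v-1)^+-2\!\!\sum_{u\in P_{1b},\,v\in P_{2b}}\!\!\min(X_u,X_v)\Big].$$

**Corollary 2.** *For $\lambda\ge0$, a minimizer of $H$ with entries in $\{0,\frac12,1\}$ can be found with $n^{1+o(1)}$ operations.*

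**Proof:** We use the doubling construction of roof duality [19]. Put $D'_u=D_u-2\lambda|P_{2b}|$ for $u\in P_{1b}$, and $D'_u=D_u$ in the second image. Define
$$\begin{aligned}\tilde H(X,X')={}&\sum_uD'_u(X_u+1-X'_u)+\sum_{u\sim v}W_{uv}\big(|X_u-X_v|+|X'_u-X'_v|\big)\\&+2\lambda\sum_b\Big[\sum_i\sum_{u,v\in P_{ib}}(X_u-X'_v)^++\sum_{u\in P_{1b},\,v\in P_{2b}}\big((X_u-X_v)^++(X'_v-X'_u)^+\big)\Big].\end{aligned}$$
This function is convex, is invariant under $(X,X')\mapsto(1-X',1-X)$, and satisfies $\tilde H(X,1-X)=2H(X)$. Rounding all variables at one uniform random threshold preserves its value in expectation. So it has a binary minimizer.

On binary vectors, each sum over pairs of pixels in bins has the form $|S\cap A|\,|B\setminus S|$ with $A,B$ disjoint. This is a histogram term of order two. Theorem 1 therefore finds a minimizer $(x,x')$. For $X=(x+1-x')/2$, convexity and invariance give
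$$2H(X)\le\tilde H(x,x')\le2\min H.\qquad□$$

Ordered labels can also be treated as counts.

**Corollary 3.** *Let each variable $a_v$ range over $\{0,\dots,L_v\}$, with $L_v\ge1$. Let each term $\psi_j$ be submodular on the product of the label orders of at most $k$ variables, with $k$ fixed. Put $N=\sum_j\sum_{v\text{ in }\psi_j}L_v$. Then $\sum_j\psi_j$ can be minimized exactly with $N^{1+o(1)}$ operations and evaluations.*

**Proof:** Let $U$ bound all $|\psi_j|$, and give each variable $v$ a class of $L_v$ elements. The function $\psi_j(h)-2U\sum_{v\text{ in }\psi_j}h_v^2$ has nonpositive second differences, so it is a histogram term. For each occurrence of $v$, add the unary cost $2U(2i-1)$ to the $i$-th element of its class. These costs total at least $2Uh_v^2$, with equality on initial segments. Hence the counts of a binary minimizer form an optimal labeling. □

## 6. Conclusions

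We have shown that sums of submodular functions of a fixed number of counts, with polynomially bounded integer values, can be minimized exactly in time almost linear in the total size of the terms. The pairwise expansion used in [2; 3] is therefore unnecessary, and efficient exact minimization does not require the histogram term to have a graph representation.

For penalties that are not submodular, such as the squared difference, we solve the relaxation and make no claim about the integer optimum. The dependence on $k$ is exponential in our bound. The results are asymptotic and rely on the data structure of [15], and we have not implemented the algorithm.
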